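\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rav}{\stackrel{\triangle}{=}}
\newcommand{\mm}[1]{{\mathbb{#1}}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\trho}{\tilde\varrho}
\newcommand{\epsi}{\varepsilon}
\newcommand{\bo}{\hfill {$\Box$}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\Large On asymptotic value for dynamic games\\ without commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-person zero-sum stochastic games in discrete time whose players cannot commit. At every stage they weigh the future anew by the same density $\lambda\varrho(\lambda t)$, and they play a subgame perfect equilibrium. Unless $\varrho$ is exponential, Bellman's principle is lost. We ask whether the equilibrium payoffs still tend, as $\lambda\downarrow0$, to the limit of the long-time-average values. The density $\varrho$ is assumed to be absolutely continuous, of bounded variation, and positive at zero.

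For finite games we obtain a criterion of Wiener type. All stationary equilibria of all such games have this limit if and only if the Laplace transform of $\varrho$ has no zero in the open right half-plane; this covers every nonincreasing $\varrho$. If history-dependent equilibria are allowed, only exponential densities have this property.

For arbitrary sets of states and actions we prove two uniform Tauberian theorems, each valid for all equilibria and each with a converse. One concerns two-person games with a constant limit, for log-convex $\varrho$ with finite slope at zero; for nonconstant limits we find the sharp bound on the deviation. The other concerns one-person games with any limit, for nonincreasing $\varrho$ with $\varrho'<0$ near zero.
\end{abstract}

By the theorem of Hardy and Littlewood, a bounded sequence has a Ces\`aro limit exactly when it has an Abel limit. Wiener \cite{Wiener} showed which other kernels can replace these two: those whose transform has no zeros. In dynamic optimization the corresponding question concerns the values of the problems with payoffs
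\begin{equation}\label{payoff}
\int_0^\infty \lambda\varrho(\lambda t)\,g\big(z(t)\big)\,dt,\qquad \lambda\downarrow0,
\end{equation}
where $\varrho$ is a probability density. One wants to know that the limit value belongs to the game itself and does not depend on how the players discount the future.

For uniform and exponential densities, uniform convergence of the values was shown to be equivalent in \cite{LS} for dynamic programming and in \cite{OV} for optimal control. Other densities were treated in \cite{MS,Renault}. Khlopin \cite{K15} obtained such theorems for two-person games with saddle point, for self-similar and for regular families of densities. The most general forms are due to Ziliotto \cite{Z16,Z18} and Khlopin \cite{K18,K17}. They show that Bellman's optimality principle alone carries a uniform limit of the long-time-average values over to the payoffs (\ref{payoff}). For finite stochastic games this limit exists \cite{BK}.

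In all these results the players are committed to the evaluation made at time zero: at time $T$ they use the tail of the original density. Suppose instead that $\varrho$ describes their time preference. Then at time $T$ they apply $\varrho$ itself again and, unless it is exponential, they may abandon their earlier plans. Following Strotz \cite{Strotz} and Peleg and Yaari \cite{PY}, one then treats the decision makers of different dates as different agents and looks for an equilibrium among them. For the existence of such equilibria see, for example, \cite{BH,CW,JN}; repeated games with non-exponential discounting are studied in \cite{CPS,OP}. The equilibrium payoffs do not satisfy Bellman's principle and need not be unique, so the theorems above say nothing about them. We know of no earlier Tauberian theorem for these payoffs.

We prove four results, for discrete time and for densities that are absolutely continuous, of bounded variation, and positive at zero. The first is the main one. The stationary equilibrium payoffs tend to the asymptotic value in every finite game if and only if the Laplace transform of $\varrho$ does not vanish in the open right half-plane. Thus a condition of Wiener's kind, which is not needed for the corresponding statement under commitment, becomes necessary and sufficient without it. The second result shows that stationarity is essential: for every non-exponential density, some finite deterministic game has equilibria with another limit.

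The last two results concern arbitrary sets of states and actions, and arbitrary equilibria. For log-convex densities with finite slope at zero, we bound the distance between the equilibrium payoffs and the uniform limit value. The bound is sharp, and it gives a Tauberian theorem and its converse when the limit is constant. For one-person games we prove the Tauberian theorem and its converse for any limit, provided $\varrho$ is nonincreasing and $\varrho'<0$ near zero.

\section{General framework of dynamic system}

For a set $X$, let $\Delta(X)$ be the set of probability distributions on $X$ with countable support. A game consists of
\begin{itemize}
\item nonempty sets $\Omega$ of states and $A,B$ of actions;
\item a running cost $g:\Omega\times A\times B\to[-1,1]$;
\item a transition law $q:\Omega\times A\times B\to\Delta(\Omega)$.
\end{itemize}
The first player chooses $a\in A$ and maximizes; the second chooses $b\in B$ and minimizes. The game is {\it finite} if $\Omega,A,B$ are finite, and {\it one-person} if $B$ is a singleton. In examples we allow any bounded $g$ and let the action sets depend on the state. Rescaling $g$ and repeating actions brings them to the form above.

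A {\it history} is a finite sequence $h=(\omega_0,a_0,b_0,\dots,\omega_n)$; its last state is denoted by $\omega(h)$. A function on $\Omega$ is also regarded as a function of the history, through $\omega(h)$. The norm $\|\cdot\|$ is the supremum norm; $\sup F$ and $\inf F$ are taken over all histories.

A {\it profile} $\sigma$ assigns to each history a pair $(x(h),y(h))\in\Delta(A)\times\Delta(B)$. It is {\it stationary} if this pair depends only on $\omega(h)$. A profile defines the expected running cost $r$ and a Markov operator $P$ on bounded functions of the history:
\begin{eqnarray*}
r(h)&\rav&\sum_{a,b}x_a(h)y_b(h)\,g(\omega(h),a,b),\\
(PF)(h)&\rav&\sum_{a,b,\omega'}x_a(h)y_b(h)\,q(\omega'|\omega(h),a,b)\,F(h,a,b,\omega').
\end{eqnarray*}
The expected cost $k$ stages after $h$ is $(P^kr)(h)$. For a stationary profile in a finite game, we treat $r$ as a vector in $\mm{R}^\Omega$ and $P$ as a stochastic matrix.

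\section{Formalization of games with and without commitment}

Extend a bounded function $M$ on $A\times B$ bilinearly and put
$$\val M\rav\sup_{x\in\Delta(A)}\inf_{y\in\Delta(B)}M(x,y).$$
This is the lower value; everything below also holds with the upper one. Write $qF$ for the expectation of $F$ at the next state. The long-time-average values $V_n$ and the discounted values $v_\mu$, $\mu\in(0,1]$, are the bounded functions on $\Omega$ defined by $V_0=0$ and
$$nV_n=\val\big[g+(n-1)qV_{n-1}\big],\qquad v_\mu=\val\big[\mu g+(1-\mu)qv_\mu\big].$$
We use two known results.
\begin{description}
\item[$(T)$] $V_n$ converges uniformly as $n\to\infty$ if and only if $v_\mu$ converges uniformly as $\mu\downarrow0$, and then the limits coincide \cite{Z16}.
\item[$(F)$] In a finite game these limits exist \cite{BK}.
\end{description}
The common uniform limit, if it exists, is called the asymptotic value and is denoted by $V_*$.

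Now remove commitment. Fix nonnegative weights $d_0,d_1,\dots$ with sum~$1$ and with $\mu\rav d_0>0$. At every history, both players give weight $d_k$ to the cost incurred $k$ stages later. For a profile $\sigma$, set
$$J\rav\sum_{k\geq0}d_kP^kr,\qquad W\rav\sum_{k\geq0}d_{k+1}P^kr,\qquad
R\rav\sum_{k\geq0}\frac{d_k-d_{k+1}}{\mu}P^kr.$$
Here $J(h)$ is the payoff as seen at $h$, and $W(h)$ is the same stream of costs as seen one stage earlier. Clearly,
\begin{equation}\label{JWR}
J=\mu r+PW=W+\mu R.
\end{equation}

\begin{definition}
A profile is an {\it equilibrium} if, for every history $h$, the pair $(x(h),y(h))$ is a saddle point of
$$M_h(a,b)\rav\mu g(\omega(h),a,b)+\sum_{\omega'}q(\omega'|\omega(h),a,b)\,W(h,a,b,\omega').$$
\end{definition}
In other words, the players of each date act optimally, given the behavior of their successors. In an equilibrium, $J(h)=\val M_h$.

If $A$ and $B$ are finite, a stationary equilibrium exists for every $\Omega$. Indeed, the stationary profiles form a convex set that is compact in the product topology, and each $W(\omega)$ is continuous on it. The Kakutani--Fan--Glicksberg theorem therefore applies to the map that sends a profile to the product of the sets of saddle points of $M_\omega$, $\omega\in\Omega$. For infinite action sets we make no existence claim.

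The next lemma relates equilibria to the discounted values.
\begin{lemma}\label{compare}
For an equilibrium, put $F\rav(1-\mu)v_\mu-W$. Then
$$\inf F\ \leq\ v_\mu-J=F+\mu(v_\mu-R)\ \leq\ \sup F.$$
\end{lemma}
{\bf Proof.} The equality follows from (\ref{JWR}). The numbers $v_\mu(\omega(h))$ and $J(h)$ are the values of $\mu g+(1-\mu)qv_\mu$ and of $M_h$. For each $(a,b)$, the difference of these two functions is an average of values of $F$. \bo

If $d_k=\mu(1-\mu)^k$, then $F=(1-\mu)(v_\mu-J)$, and the lemma gives $J=v_\mu$ for every equilibrium. For these weights commitment is irrelevant.

\section{On probability densities}

\begin{definition}
A probability density $\varrho$ on $\mm{R}_{\geq0}$ is {\it admissible} if it is absolutely continuous, $\varrho'\in L_1$, and $\varrho(0)>0$.
\end{definition}
For an admissible density, set $\trho\rav-\varrho'/\varrho(0)$. Then
\begin{equation}\label{tail}
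\int_s^\infty\trho(t)\,dt=\frac{\varrho(s)}{\varrho(0)}\qquad\forall s\geq0.
\end{equation}
Moreover, $\trho=\varrho$ a.e.\ if and only if $\varrho$ is exponential.

For $\lambda>0$, the density $\lambda\varrho(\lambda t)$ defines the weights
$$d_k\rav\int_{k\lambda}^{(k+1)\lambda}\varrho(t)\,dt;$$
note that $\mu/\lambda\to\varrho(0)$ as $\lambda\downarrow0$. A {\it family of equilibria} consists of one equilibrium for these weights for each sufficiently small $\lambda>0$. We write $J_\lambda,P_\lambda,\dots$ when the dependence on $\lambda$ has to be shown.

For a profile and $\kappa\in L_1(\mm{R}_{\geq0})$, define the operator
$$P[\kappa]\rav\int_0^\infty\kappa(t)P^{\lfloor t/\lambda\rfloor}\,dt.$$
Extending $\kappa$ by zero to $t<0$, we have
\begin{equation}\label{shift}
\|P[\kappa]\|\leq\|\kappa\|_{L_1},\qquad P^kP[\kappa]=P[\kappa]P^k=P[\kappa(\cdot-k\lambda)].
\end{equation}
The functions $(\varrho-\varrho(\cdot+\lambda))/\mu$ tend to $\trho$ in $L_1$. Hence, as $\lambda\downarrow0$, uniformly over all profiles,
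\begin{equation}\label{approx}
J=P[\varrho]r,\qquad \|R-P[\trho]r\|\to0,\qquad\|J-W\|\to0.
\end{equation}

Denote the Laplace transform by $\Lap\kappa(\zeta)\rav\int_0^\infty e^{-\zeta t}\kappa(t)\,dt$.
\begin{definition}
An admissible density $\varrho$ is
\begin{itemize}
\item {\it zero-free} if $\Lap\varrho(\zeta)\neq0$ whenever $\re\zeta>0$;
\item {\it impatient} if it is nonincreasing and $\varrho'<0$ a.e.\ on some interval $(0,\delta)$.
\end{itemize}
\end{definition}
Every nonincreasing admissible density is zero-free. Indeed,
$$\zeta\Lap\varrho(\zeta)=\varrho(0)\big(1-\Lap\trho(\zeta)\big),$$
and $|\Lap\trho(\zeta)|<1$ for $\re\zeta>0$ because $\trho$ is then a probability density. For another example, the density proportional to $(1+Kt^3)e^{-t}$, $K\geq0$, has its zeros where $(1+\zeta)^3=-6K$. It is zero-free exactly when $K\leq4/3$.

Log-convexity of a discount function expresses decreasing impatience \cite{Prelec}. A positive log-convex admissible density is convex and strictly decreasing. If $\varrho'(0)$ is finite, put
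\begin{equation}\label{theta}
\theta\rav\frac{\varrho(0)^2}{|\varrho'(0)|}.
\end{equation}
Integrating the inequality $\varrho(t)\geq\varrho(0)e^{t\varrho'(0)/\varrho(0)}$ shows that $\theta\leq1$, with equality only for exponential densities. For the hyperbolic density $(\gamma-1)(1+t)^{-\gamma}$, $\gamma>1$, we have $\theta=1-1/\gamma$.

\section{Main result.}

\begin{theorem}\label{wiener}
For an admissible density $\varrho$, the following are equivalent:
\begin{enumerate}
\item $\varrho$ is zero-free;
\item in every finite game, every family of stationary equilibria satisfies $J_\lambda\to V_*$ as $\lambda\downarrow0$.
\end{enumerate}
If they hold, then every such family also satisfies $P_\lambda[\kappa]r_\lambda\to V_*$ for every probability density $\kappa$.
\end{theorem}

The last assertion says that the expected average cost tends to $V_*$ on every interval $[s/\lambda,t/\lambda]$ with $s<t$. For exponential $\varrho$ this is the constant payoff property of optimal stationary strategies, proved by Oliu-Barton and Ziliotto \cite{OZ}.

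\begin{theorem}\label{rigid}
For an admissible density $\varrho$, the following are equivalent:
\begin{enumerate}
\item $\varrho$ is exponential;
\item in every finite game, every family of equilibria satisfies $J_\lambda(\omega)\to V_*(\omega)$ for all initial states $\omega$.
\end{enumerate}
If $\varrho$ is not exponential, the second condition already fails for pure equilibria of a finite deterministic game.
\end{theorem}

\begin{theorem}\label{logconvex}
Let $\varrho$ be admissible, positive and log-convex, with $\varrho'(0)$ finite. Consider any game and any family of equilibria.
\begin{enumerate}
\item If $V_n\to V_*$ uniformly, then, uniformly over all histories,
\begin{equation}\label{bound}
\theta V_*+(1-\theta)\inf V_*-o(1)\leq J_\lambda\leq\theta V_*+(1-\theta)\sup V_*+o(1).
\end{equation}
\item For a constant $c$, we have $\|V_n-c\|\to0$ if and only if $\|J_\lambda-c\|\to0$.
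\end{enumerate}
If $\theta<1$, it cannot be replaced in (\ref{bound}) by a larger number, even for finite deterministic games.
\end{theorem}

{\bf Case of one-person games.}

With one player, neither stationarity nor a constant limit is needed.
\begin{theorem}\label{one}
Let $\varrho$ be impatient. Consider any one-person game, any family of equilibria, and a function $U:\Omega\to\mm{R}$. Then the following are equivalent:
\begin{enumerate}
\item $V_n(\omega)\to U(\omega)$ as $n\to\infty$, uniformly in $\omega\in\Omega$;
\item $J_\lambda(h)\to U(\omega(h))$ as $\lambda\downarrow0$, uniformly over all histories $h$.
\end{enumerate}
\end{theorem}

Three short examples explain the remaining assumptions.

\begin{remark}\rm
Theorems \ref{wiener} and \ref{one} fail for the discontinuous density $1_{[0,1]}$, although its transform has no zeros with $\re\zeta>0$. Let a single player either stay at $\omega$ and receive $3/4$, or make a two-stage round trip that pays $0$ and then $1$. For $\lambda=1/n$ with $n$ even, always making the trip is a stationary equilibrium. It yields the total $n/2$, while a deviation yields $n/2-1/4$. Its payoff is $1/2$, whereas $V_*=3/4$.
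\end{remark}

\begin{remark}\rm
Theorem \ref{one} fails for every admissible density that is constant on some $[0,\delta]$. Take one state and two actions, which pay $0$ and $1$, and put $m\rav\lfloor\delta/\lambda\rfloor-1$. Let the player take $0$ for $m$ stages and $1$ afterwards, and start this plan again after any deviation. Since $d_0=\dots=d_m$, conforming yields at least $1-m\mu$ and deviating yields at most $1-m\mu$. This is an equilibrium whose payoff tends to $1-\delta\varrho(0)<1=V_*$.
\end{remark}

\begin{remark}\rm
In Theorem \ref{wiener}, finiteness cannot be replaced by the existence of $V_*$, for any non-exponential admissible $\varrho$. By analyticity, there is $\zeta>0$ with $\Lap\trho(\zeta)\notin\{0,\Lap\varrho(\zeta)\}$. At a state $\omega$, each player either vetoes or names a pair $(c,p)\in[-C,C]\times[0,1]$, where $C$ is large. If they name the same pair, the cost is $c$, and with probability $p$ the game moves to an absorbing state with cost $1$. Otherwise the cost is $0$ and the state stays $\omega$. Thus $V_n(\omega)=0$ for all $n$.

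Let both always name $(c,p)$, where $p=1-e^{-\lambda\zeta}$ and $c$ is chosen so that $R(\omega)=0$; then $c\to1-1/\Lap\trho(\zeta)$. A deviation yields $W(\omega)=J(\omega)$, so this is a stationary equilibrium. Its payoff tends to $1-\Lap\varrho(\zeta)/\Lap\trho(\zeta)\neq0$.
\end{remark}

\section{Proof of Theorems \ref{wiener}--\ref{one}.}

\subsection{Auxiliary statements.}

The first statement says that, in a finite game, the continuation payoff is nearly a martingale on the time scale $1/\mu$. The use of semialgebraic curves goes back to \cite{BK}; differentiation along a curve of optimal strategies is used for the discounted game in \cite{OZ}. The set of equilibria need not be semialgebraic, so we enlarge it by treating $W$ and $R$ as free variables.

\begin{lemma}\label{euler}
Fix a finite game and $C>0$. Let $\Sigma$ be the set of all $(\mu,x,y,W,R)$ such that $\mu\in(0,1)$, $(x,y)$ is a stationary profile, $W,R\in[-C,C]^\Omega$, and, for every $\omega$, the pair $(x(\omega),y(\omega))$ is a saddle point of $\mu g+qW$ with value $W(\omega)+\mu R(\omega)$.

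Then for every $\epsi>0$ there is $\mu_0>0$ such that all points of $\Sigma$ with $\mu<\mu_0$ satisfy
$$\|P^kW-W\|\leq\epsi(2+k\mu)\qquad\forall k\geq0.$$
\end{lemma}
{\bf Proof.}
It is enough to find, for each such point, a vector $Z\in\mm{R}^\Omega$ with
\begin{equation}\label{corr}
\|Z-W\|\leq\epsi,\qquad\|PZ-Z\|\leq\epsi\mu.
\end{equation}
By the Tarski--Seidenberg theorem, the points of $\Sigma$ for which no such $Z$ exists form a semialgebraic set. Suppose it contains points with arbitrarily small $\mu$. Then it contains a semialgebraic curve $\mu\mapsto(\mu,x,y,W,R)$ defined on some interval $(0,\mu_1)$; for these facts and for Puiseux expansions see \cite{BCR}. Decreasing $\mu_1$, we may assume that the curve is $C^1$ and that the supports of all $x(\omega),y(\omega)$ are constant along it. Since $W$ and $R$ are bounded, their Puiseux expansions at $0$ have no negative exponents. Therefore
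\begin{equation}\label{puiseux}
\mu W'\to0,\qquad\mu R'\to0\qquad\textrm{as }\mu\downarrow0,
\end{equation}
where the prime denotes $d/d\mu$.

Fix $\omega$ and let $M$ be the matrix $\mu g+qW$ at $\omega$. Differentiate the identity $x^\top My=W(\omega)+\mu R(\omega)$. The vector $My$ is constant on the support of $x$, while $x'$ vanishes outside this support and has zero sum. So $x'^\top My=0$, and likewise $x^\top My'=0$. Collecting all states, we obtain
$$\mu r+PW=W+\mu R,\qquad r+PW'=W'+R+\mu R'.$$
Subtract $\mu$ times the second equality from the first. For $Z\rav W-\mu W'$, this gives $PZ-Z=-\mu^2R'$. By (\ref{puiseux}), $Z$ satisfies (\ref{corr}) for small $\mu$, a contradiction. \bo

In a one-person game, call a bounded function $U:\Omega\to\mm{R}$ a {\it majorant} if $qU\leq U$ for all states and actions, and $\limsup_{n\to\infty}\sup(V_n-U)\leq0$. The following estimate is standard in dynamic programming; cf.\ \cite{LS,Renault}.

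\begin{lemma}\label{upper}
Let $U$ be a majorant and let $\kappa\in L_1$ be nonnegative. Then, uniformly over all profiles and histories,
$$P[\kappa]r\leq P[\kappa]U+o(1)\leq\|\kappa\|_{L_1}U+o(1)\qquad\textrm{as }\lambda\downarrow0.$$
\end{lemma}
{\bf Proof.}
Given $\epsi>0$, fix $N$ with $V_N\leq U+\epsi$. With one player, induction gives $\frac1N\sum_{k<N}P^kr\leq V_N$. By (\ref{shift}) and the continuity of translations in $L_1$,
$$P[\kappa]r=P[\kappa]\frac1N\sum_{k<N}P^kr+o(1)\leq P[\kappa]U+\epsi\|\kappa\|_{L_1}+o(1).$$
The second inequality follows from $PU\leq U$. \bo

\subsection{Proof of Theorem \ref{wiener}.}

The implication $2\Rightarrow1$ follows from the next proposition, proved in Section~\ref{s-zero}.
\begin{proposition}\label{zero}
If an admissible density is not zero-free, there exist a finite game, a state $\omega$, and a family of stationary equilibria such that $J_\lambda(\omega)\to0<V_*(\omega)$.
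\end{proposition}

Now let $\varrho$ be zero-free. Take a finite game, a sequence $\lambda_n\downarrow0$, and stationary equilibria with data $P_n,r_n,J_n,W_n,R_n$. It suffices to prove the assertions along a subsequence. So assume that $r_n\to r$, and that the matrix functions $t\mapsto P_n^{\lfloor t/\lambda_n\rfloor}$ converge weakly* in $L_\infty$ to a function $\Pi$. The matrix $\Pi(t)$ is stochastic for a.e.\ $t$. For complex-valued $\kappa\in L_1$, put
$$\Phi(\kappa)\rav\int_0^\infty\kappa(t)\Pi(t)\,dt=\lim_{n\to\infty}P_n[\kappa].$$
By (\ref{approx}), both $J_n$ and $W_n$ tend to $J\rav\Phi(\varrho)r$, and $R_n\to\Phi(\trho)r$.

By (\ref{JWR}), our equilibria define points of the set $\Sigma$ of Lemma~\ref{euler}, for a suitable $C$. Since $\mu_n/\lambda_n$ is bounded, this lemma gives $P_n^{\lfloor t/\lambda_n\rfloor}W_n\to J$ for every $t$. By dominated convergence,
\begin{equation}\label{inv}
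\Phi(\kappa)J=\Big(\int_0^\infty\kappa(t)\,dt\Big)J\qquad\forall\kappa\in L_1.
\end{equation}

Next, by (\ref{shift}), $P_n^{\lfloor s/\lambda_n\rfloor}P_n[\kappa_2]\to\Phi(\kappa_2(\cdot-s))$ for every $s\geq0$. Multiplying by $\kappa_1(s)$ and integrating, we get
\begin{equation}\label{hom}
\Phi(\kappa_1)\Phi(\kappa_2)=\Phi(\kappa_1*\kappa_2).
\end{equation}
In particular, the matrices $\Phi(\kappa)$ commute. The subspace
$$E\rav\{\Phi(\kappa)(r-J)\,|\,\kappa\in L_1\}\subset\mm{C}^\Omega$$
is invariant under all of them. By (\ref{inv}), $\Phi(\varrho)(r-J)=0$; hence $\Phi(\varrho)$ vanishes on $E$.

We claim that $E=\{0\}$. Otherwise $E$ contains a common eigenvector $u=\Phi(\kappa_0)(r-J)\neq0$, so that $\Phi(\kappa)u=\chi(\kappa)u$ for all $\kappa$. By (\ref{hom}), the bounded linear functional $\chi$ is multiplicative on the convolution algebra $L_1(\mm{R}_{\geq0})$. It is not zero, because $\epsi^{-1}1_{[0,\epsi]}*\kappa_0\to\kappa_0$ in $L_1$, and so $\Phi(\epsi^{-1}1_{[0,\epsi]})u\to u$ as $\epsi\downarrow0$. Every such functional has the form $\chi(\kappa)=\Lap\kappa(\zeta)$ with $\re\zeta\geq0$; see \cite[Section 4.7]{Dales}.

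Since $\Phi(\varrho)u=0$, we have $\Lap\varrho(\zeta)=0$. As $\varrho$ is zero-free and $\Lap\varrho(0)=1$, the number $\zeta$ is purely imaginary and nonzero. The identity $\Phi(\kappa)u=\Lap\kappa(\zeta)u$ for all $\kappa$ means that
$$\Pi(t)u=e^{-\zeta t}u\qquad\textrm{for a.e. }t.$$
By the Perron--Frobenius theorem, an eigenvalue of modulus one of a finite stochastic matrix is a root of unity. But $e^{-\zeta t}$ is a root of unity for only countably many $t$. This contradiction proves the claim.

The claim and (\ref{inv}) yield $\Phi(\kappa)r=J$ for every $\kappa\in L_1$ with integral $1$. Taking $\kappa=\trho$, we find $R_n\to J$.

It remains to identify $J$. Apply Lemma~\ref{compare}. At a state where $F_n$ is largest we have $v_{\mu_n}\leq R_n$, and at a state where it is smallest we have $v_{\mu_n}\geq R_n$. Therefore
$$\|(1-\mu_n)v_{\mu_n}-W_n\|\leq\|(1-\mu_n)R_n-W_n\|\to0.$$
By $(F)$, $v_{\mu_n}\to V_*$. Hence $J=V_*$, and $P_n[\kappa]r_n\to V_*$ for every probability density $\kappa$. \bo

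\subsection{Proof of Theorem \ref{rigid}.}

For exponential $\varrho$, every equilibrium has $J=v_\mu$, and $(F)$ applies. The converse follows from the first part of the next proposition, proved in Section~\ref{s-veto}.

\begin{proposition}\label{veto}
Let $\varrho$ be admissible and not exponential.
\begin{enumerate}
\item Some finite deterministic game has two families of pure equilibria whose payoffs at the same initial state have different limits.
\item Suppose that $\varrho$ also satisfies the conditions of Theorem~\ref{logconvex}, and let $\vartheta\in(\theta,1)$. Then the game can be chosen with $\min V_*=0$, $\max V_*=1$, and with the two limits equal to $\vartheta V_*$ and $\vartheta V_*+1-\vartheta$ at every initial state.
\end{enumerate}
\end{proposition}
\bo

\subsection{Proof of Theorem \ref{logconvex}.}

Log-convexity and the Cauchy--Schwarz inequality give $d_k^2\leq d_{k-1}d_{k+1}$, so the ratios $d_{k+1}/d_k$ do not decrease. Define $f_1,f_2,\dots$ recursively by
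\begin{equation}\label{renewal}
d_n=\sum_{k=1}^nf_kd_{n-k},\qquad n\geq1.
\end{equation}
By a classical argument of Kaluza \cite{Kaluza}, all $f_k$ are nonnegative. Indeed, $f_1=d_1/d_0$, and
$$d_0d_nf_{n+1}=\sum_{k=1}^nf_k\big(d_{n+1}d_{n-k}-d_nd_{n+1-k}\big),$$
where every bracket is nonnegative. Summing (\ref{renewal}) over $n$ gives $\sum_kf_k=1-\mu$. Substituting (\ref{renewal}) into the definition of $W$ gives
$$W=\sum_{k\geq1}f_kP^{k-1}J.$$

Put $\beta\rav1-f_1$ and $\theta_\lambda\rav\mu/\beta\in(0,1]$. Then $\sum_{k\geq2}f_k=\beta(1-\theta_\lambda)$. With $S\rav\sup J$, we obtain
$$W\leq(1-\beta)J+\beta(1-\theta_\lambda)S.$$
By the equation for $v_\beta$, the function $G\rav\theta_\lambda v_\beta+(1-\theta_\lambda)S$ satisfies
$$G=\val\big[\mu g+(1-\beta)qG+\beta(1-\theta_\lambda)S\big].$$
Comparing this with $J(h)=\val M_h$, we get $\sup(J-G)\leq(1-\beta)\sup(J-G)$. Thus $J\leq G$. The lower estimate is symmetric, so
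\begin{equation}\label{exact}
\theta_\lambda v_\beta+(1-\theta_\lambda)\inf J\ \leq\ J\ \leq\ \theta_\lambda v_\beta+(1-\theta_\lambda)\sup J.
\end{equation}
In particular, $\inf v_\beta\leq\inf J$ and $\sup J\leq\sup v_\beta$.

As $\lambda\downarrow0$, we have $d_0\sim\lambda\varrho(0)$ and $d_0-d_1\sim\lambda^2|\varrho'(0)|$. Hence
$$\theta_\lambda=\frac{d_0^2}{d_0-d_1}\to\theta,\qquad\beta\sim\lambda\frac{|\varrho'(0)|}{\varrho(0)}.$$
Now (\ref{bound}) follows from (\ref{exact}) and $(T)$. For constant $V_*$, it gives one half of the second assertion.

Conversely, (\ref{exact}) implies $\theta_\lambda\|v_\beta-c\|\leq2\|J_\lambda-c\|$. Since $\beta$ depends continuously on $\lambda$, it takes all small positive values. So $\|J_\lambda-c\|\to0$ implies uniform convergence of the discounted values to $c$, and $(T)$ gives $\|V_n-c\|\to0$.

The sharpness of $\theta$ is the second part of Proposition~\ref{veto}. \bo

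\subsection{Proof of Theorem \ref{one}.}

Both implications rest on the following proposition, proved in Section~\ref{s-extremal}.
\begin{proposition}\label{extremal}
Let $\varrho$ be impatient and let $U$ be a majorant in a one-person game. Suppose that, for a number $D$, a sequence $\lambda_n\downarrow0$, some profiles with data $J_n,R_n$, and some histories $h_n$,
$$\sup(U-J_n)\to D,\qquad(U-J_n)(h_n)\to D,\qquad\limsup_{n\to\infty}\,(U-R_n)(h_n)\leq0.$$
Then $D=0$.
\end{proposition}

$1\Rightarrow2$. Dividing $g+(n-1)qV_{n-1}\leq nV_n$ by $n$ and passing to the limit, we get $qU\leq U$. So $U$ is a majorant, and Lemma~\ref{upper} gives $J_\lambda\leq U+o(1)$.

Let $D\rav\limsup_{\lambda\downarrow0}\sup(U-J_\lambda)$, and let it be attained along $\lambda_n$. By $(T)$ and (\ref{approx}), the functions $F_n$ of Lemma~\ref{compare} satisfy $\|F_n-(U-J_n)\|\to0$. Choose $h_n$ with $F_n(h_n)\geq\sup F_n-\mu_n^2$. Then $(U-J_n)(h_n)\to D$, and Lemma~\ref{compare} gives $(v_{\mu_n}-R_n)(h_n)\leq\mu_n$. By Proposition~\ref{extremal}, $D=0$. Thus $\|J_\lambda-U\|\to0$.

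$2\Rightarrow1$. The function $U$ is bounded, and $\|W_\lambda-U\|\to0$ by (\ref{approx}). With one player, the equilibrium condition gives
\begin{equation}\label{onestep}
\sup_{a\in A}M_h(a)=J(h)=W(h)+\mu R(h).
\end{equation}
Letting $\lambda\downarrow0$ here, we obtain $qU\leq U$.

Fix $\lambda$ and put $D_\lambda\rav\sup(R_\lambda-U)$. We claim that, at all histories,
$$\mu nV_n\leq W+1+\mu n(U+D_\lambda)\qquad\forall n\geq0.$$
For $n=0$ this holds because $\|W\|\leq1$. If it holds for $n$, then, by $qU\leq U$ and (\ref{onestep}),
\begin{eqnarray*}
\mu(n+1)V_{n+1}(\omega(h))&\leq&\sup_{a\in A}M_h(a)+1+\mu n\big(U(\omega(h))+D_\lambda\big)\\
&\leq&W(h)+1+\mu(n+1)\big(U(\omega(h))+D_\lambda\big).
\end{eqnarray*}
The claim implies $\limsup_n\sup(V_n-U)\leq D_\lambda$ for every $\lambda$. Hence $U+D$ is a majorant, where now $D\rav\limsup_{\lambda\downarrow0}D_\lambda$.

Choose $\lambda_n\downarrow0$ and $h_n$ with $(R_n-U)(h_n)\to D$. Since $U+D-J_n\to D$ uniformly, Proposition~\ref{extremal} applies to the majorant $U+D$ and gives $D=0$. Thus $U$ is a majorant; in particular, $V_n\leq U+o(1)$ uniformly.

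Finally, take $c,\tau>0$ such that $\kappa\rav\varrho-c1_{[0,\tau]}$ is nonnegative. For $\lambda=\tau/n$, Lemma~\ref{upper} yields
$$J_\lambda=\frac{c\tau}{n}\sum_{k<n}P^kr+P[\kappa]r\leq c\tau V_n+(1-c\tau)U+o(1).$$
As $\|J_\lambda-U\|\to0$, we conclude that $V_n\geq U-o(1)$ uniformly. \bo

\section{Proof of Proposition \ref{zero}.}\label{s-zero}

We arrange games of Big Match type \cite{BF} in a cycle. The cycle is tuned so that it carries an oscillation of the cost which the density does not detect.

Let $\Lap\varrho(\zeta)=0$ and $\re\zeta>0$. The number $\zeta$ is not real, and by conjugation we may assume $\im\zeta<0$. For $N\geq3$, put $\xi\rav e^{2\pi i/N}$. As $p$ runs from $0$ to $1$, the argument of $1-p\xi$ runs from $0$ to $\pi/N-\pi/2$. Hence we can fix $N\geq3$, $p\in(0,1)$ and $\nu>0$ such that
\begin{equation}\label{tune}
\zeta=\nu\varrho(0)(1-p\xi).
\end{equation}

{\bf The game.} There are states $0,1,\dots,N-1$, with $N$ identified with $0$. There are also three absorbing states $\langle-1\rangle,\langle0\rangle,\langle1\rangle$, with costs $-1,0,1$.
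\begin{itemize}
\item At state $0$ the cost is a small constant $c>0$, fixed below. The first player stays, or goes to state $1$, or goes to $\langle0\rangle$. The second player has no choice.
\item At a state $j\in\{1,\dots,N-1\}$, the second player chooses $b\in\{-1,1\}$, and the cost is $-\nu(1-p)b$. The first player stays or moves. A move leads to $j+1$ with probability $p$, and to $\langle b\rangle$ with probability $1-p$.
\end{itemize}
The first player can stay at $0$ forever, so $V_*(0)\geq c$.

{\bf The first player's strategy.} Put $Q_\lambda(z)\rav\sum_{k\geq0}d_{k+1}z^k$, so that $W=Q_\lambda(P)r$. As $\lambda\downarrow0$,
$$Q_\lambda(1-\lambda s)=\int_0^\infty\varrho(t+\lambda)(1-\lambda s)^{\lfloor t/\lambda\rfloor}\,dt\to\Lap\varrho(s)$$
locally uniformly in the half-plane $\re s>0$. By Hurwitz's theorem, there are $\zeta_\lambda\to\zeta$ such that $Q_\lambda(1-\lambda\zeta_\lambda)=0$.

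At the states $1,\dots,N-1$, let the first player move with probability $m\rav\nu\mu/(1-\mu)$. Put
$$\xi_\lambda\rav\frac1p\Big(1-\frac{\lambda\zeta_\lambda}{m}\Big),\qquad
\varphi_j\rav\xi_\lambda^{\,j-N}\quad(j=1,\dots,N),\qquad\varphi_0\rav\varphi_N=1,$$
and let $\varphi$ vanish at the absorbing states. Since $m/\lambda\to\nu\varrho(0)$, (\ref{tune}) gives $\xi_\lambda\to\xi$ and $\varphi_j\to\xi^j$.

As $\xi\notin\mm{R}$, for small $\lambda$ the equation
$$m_0+m_1(1-\varphi_1)=\zeta_\lambda$$
has a unique real solution $(m_0,m_1)$. By (\ref{tune}), this solution tends to $\nu\varrho(0)(1-p,p)$, so it is positive. At state $0$, let the first player go to $\langle0\rangle$ with probability $\lambda m_0$ and to state $1$ with probability $\lambda m_1$. By these choices, for any stationary strategy of the second player,
\begin{equation}\label{eigen}
P\varphi=(1-\lambda\zeta_\lambda)\varphi,\qquad\textrm{and so}\qquad Q_\lambda(P)\varphi=0.
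\end{equation}

{\bf The second player's strategy.} Put $\gamma\rav\nu p/(1+\nu)\in(0,1)$. We have $\varphi_0=1$ and
$$\sum_{j=1}^{N-1}\gamma^j\varphi_j\to\frac{1-\gamma^N}{1-\gamma\xi}-1\notin\mm{R}.$$
Therefore, for small $\lambda$, there is $\eta\in\mm{C}$ such that the real vector $e\rav\re(\eta\varphi)$ satisfies
\begin{equation}\label{ampl}
e_0=c,\qquad\sum_{j=1}^{N-1}\gamma^je_j=0.
\end{equation}
Moreover, $\|e\|\leq Cc$, with $C$ independent of $\lambda$ and $c$.

Define a vector $w$ by $w(\langle b\rangle)\rav b$, $w_0=w_N\rav0$, and
\begin{equation}\label{rec}
w_j\rav\gamma w_{j+1}-\frac{e_j}{1+\nu}\qquad(j=N-1,\dots,1).
\end{equation}
By (\ref{ampl}), $w_1=0$. Put
$$\bar b_j\rav\frac{w_j-pw_{j+1}}{1-p}\qquad(j=1,\dots,N-1).$$
These numbers are $O(c)$ uniformly in $\lambda$. Fix $c$ so small that they lie in $[-1,1]$. At state $j$, let the second player choose $b$ with mean $\bar b_j$.

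{\bf Verification.} The definition of $\bar b_j$ and the equalities $w_0=w_1=w(\langle0\rangle)=0$ show that $Pw=w$. Also $r=w+e$. This is clear at state $0$ and at the absorbing states; at the other states, by (\ref{rec}),
$$r_j=-\nu(w_j-pw_{j+1})=w_j+e_j.$$
By (\ref{eigen}), $Q_\lambda(P)e=0$. Hence
$$W=Q_\lambda(P)r=(1-\mu)w.$$
At state $0$, all three actions now yield $\mu c$. At a state $j\geq1$, the entries of $M_j$ are
$$-\mu\nu(1-p)b+(1-\mu)w_j\qquad\textrm{and}\qquad-\mu\nu(1-p)b+(1-\mu)\big(pw_{j+1}+(1-p)b\big)$$
for staying and for moving. They have equal expectations when $b$ has mean $\bar b_j$. When the first player moves with probability $m$, the coefficient of $b$ is $(1-p)\big(m(1-\mu)-\mu\nu\big)=0$. So both players are indifferent everywhere, and the profile is a stationary equilibrium. Its payoff at state $0$ is $J_\lambda(0)=\mu c\to0$. \bo

\section{Proof of Proposition \ref{veto}.}\label{s-veto}

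The equilibria below are simple strategy profiles in the sense of Abreu \cite{Abreu}. In them, a player accepts an unfavorable contract because his successor would accept it anyway; for this effect in one-person problems, see \cite{OR}.

{\bf The game.} Take a finite set $\Omega$, a function $v:\Omega\to\mm{R}$, and a finite set $\mathcal{C}\subset\mm{R}$. At state $\omega$, each player either vetoes or names a pair $(c,\omega')\in\mathcal{C}\times\Omega$. If both name the same pair, the cost is $c$ and the next state is $\omega'$. Otherwise the cost is $v(\omega)$ and the state does not change. Because of the veto, $V_n=v$ for all $n\geq1$, and so $V_*=v$.

Since $\varrho$ is not exponential, there is $\tau>0$ such that
$$\alpha\rav\int_0^\tau\varrho(t)\,dt\ \neq\ \tilde\alpha\rav\int_0^\tau\trho(t)\,dt.$$
Note that $\alpha>0$. Denote by $[c';c]$ the stream of costs that equals $c'$ during the first $\lfloor\tau/\lambda\rfloor$ stages and $c$ afterwards. At the start of this stream,
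$$J=c+(c'-c)\alpha_\lambda,\qquad R=c+(c'-c)\tilde\alpha_\lambda,$$
where $\alpha_\lambda\to\alpha$ and $\tilde\alpha_\lambda\to\tilde\alpha$ do not depend on $c,c'$. The payoff $J$ of every tail of the stream lies between the initial payoff and $c$.

Suppose that two such streams $s^-_\omega,s^+_\omega$, with costs in $\mathcal{C}$ and with terminal costs $c\in\{0,1\}$, are assigned to each state. Suppose also that, for a given $\lambda$,
\begin{description}
\item[$(a)$] $R(s^+_\omega)\leq v(\omega)\leq R(s^-_\omega)$ for all $\omega$;
\item[$(b)$] the intervals $I_\omega\rav[J(s^-_\omega),J(s^+_\omega)]$ are nonempty, and their union is an interval that contains $0$ and $1$.
\end{description}
We show that there are then two pure equilibria, with payoffs $J(s^-_\omega)$ and $J(s^+_\omega)$ respectively at every initial state $\omega$.

By $(b)$, the payoff of every tail of every stream $s^\pm_\omega$ belongs to one of the intervals. So we can supply $s^\pm_\omega$ with states $\omega_0=\omega,\omega_1,\dots$ such that the payoff of its $k$-th tail lies in $I_{\omega_k}$. Call the result the plan $s_\omega^\pm$. At date $k$ of a plan, both players name the $k$-th cost of the stream and the state $\omega_{k+1}$.

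If the first player alone deviates at a state $\omega$, the state remains $\omega$ and the plan $s^-_\omega$ begins. If the second player alone deviates, the plan $s^+_\omega$ begins. After any other departure from the plan, the plan $s^+$ of the new state begins. At the initial state, use $s^-$ in the first profile and $s^+$ in the second.

Consider any history $h$ with last state $\omega$. By construction, $J(h)\in I_\omega$. By (\ref{JWR}) and $(a)$, a deviation of the second player yields
$$\mu v(\omega)+W(s^+_\omega)=J(s^+_\omega)+\mu\big(v(\omega)-R(s^+_\omega)\big)\geq J(s^+_\omega)\geq J(h).$$
In the same way, a deviation of the first player yields at most $J(s^-_\omega)\leq J(h)$. So both profiles are equilibria.

It remains to choose data, independent of $\lambda$, that satisfy $(a),(b)$ for all small $\lambda$. Take $\Omega\rav\{0,1/N,\dots,1\}$, and let $\mathcal{C}$ consist of the costs that occur below.

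{\bf Case $\tilde\alpha>\alpha$.} Take any $\vartheta\in(\alpha/\tilde\alpha,1)$ and $N>\vartheta/(1-\vartheta)$. Set
$$v(\omega)\rav\omega,\qquad s^-_\omega\rav\Big[\frac{\vartheta\omega}{\alpha};0\Big],\qquad
s^+_\omega\rav\Big[1-\frac{\vartheta(1-\omega)}{\alpha};1\Big].$$
Condition $(a)$ holds as soon as $\vartheta\tilde\alpha_\lambda\geq\alpha$. The intervals $I_\omega$ tend to $[\vartheta\omega,\vartheta\omega+1-\vartheta]$, and the interiors of consecutive limit intervals overlap. Also, $J(s^-_0)=0$ and $J(s^+_1)=1$ for all $\lambda$. Thus $(b)$ holds for small $\lambda$. The two equilibrium payoffs tend to $\vartheta V_*$ and $\vartheta V_*+1-\vartheta$.

{\bf Case $\tilde\alpha<\alpha$.} Put $\gamma\rav\tilde\alpha/\alpha<1$. Take $\eta>0$ with $2\gamma\eta<1-\gamma$, and $N>1/(2\eta)$. Set
$$v(\omega)\rav\gamma\omega+\frac{1-\gamma}2,\qquad s^-_\omega\rav\Big[1+\frac{\omega-\eta-1}{\alpha};1\Big],\qquad
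s^+_\omega\rav\Big[\frac{\omega+\eta}{\alpha};0\Big].$$
Then
$$R(s^+_\omega)\to\gamma\omega+\gamma\eta<v(\omega),\qquad R(s^-_\omega)\to\gamma\omega+1-\gamma-\gamma\eta>v(\omega),$$
and the intervals $I_\omega$ tend to $[\omega-\eta,\omega+\eta]$. Again $(a),(b)$ hold for small $\lambda$. The two limits differ by $2\eta$.

This proves the first assertion. Under the conditions of Theorem~\ref{logconvex}, $\alpha/\tilde\alpha\to\theta$ as $\tau\downarrow0$. Hence, for small $\tau$, the first case applies with any given $\vartheta\in(\theta,1)$. This proves the second assertion. \bo

\section{Proof of Proposition \ref{extremal}.}\label{s-extremal}

For $t\geq0$, put
$$u_n(t)\rav\big(P_n^{\lfloor t/\lambda_n\rfloor}U\big)(h_n),\qquad
\ell_n(t)\rav\big(P_n^{\lfloor t/\lambda_n\rfloor}(U-r_n)\big)(h_n).$$
These functions are uniformly bounded, and each $u_n$ is nonincreasing because $P_nU\leq U$. Passing to a subsequence, let $\ell_n\to\ell$ weakly* in $L_\infty$. By Lemma~\ref{upper}, $\int\kappa\ell\geq0$ for all nonnegative $\kappa\in L_1$; hence $\ell\geq0$ a.e. Define
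$$L(t)\rav\int_0^\infty\varrho(s)\ell(t+s)\,ds.$$

By (\ref{approx}),
$$\int_0^\infty\trho(s)\ell_n(s)\,ds+\int_0^\infty\trho(s)\big(u_n(0)-u_n(s)\big)\,ds=(U-R_n)(h_n)+o(1).$$
Here $\trho\geq0$. The first integral has a nonnegative limit, the second is nonnegative, and the upper limit of the right-hand side is at most zero. Therefore
\begin{equation}\label{two}
\int_0^\infty\trho(s)\ell(s)\,ds=0,\qquad\int_0^\infty\trho(s)\big(u_n(0)-u_n(s)\big)\,ds\to0.
\end{equation}
By (\ref{tail}) and the monotonicity of $u_n$, for every $t$ the last integral is at least $\varrho(t)\big(u_n(0)-u_n(t)\big)/\varrho(0)$. So $\varrho(t)\big(u_n(0)-u_n(t)\big)\to0$ for every $t$. By dominated convergence,
\begin{equation}\label{L0}
L(0)=\lim_{n\to\infty}\Big[(U-J_n)(h_n)-\int_0^\infty\varrho(s)\big(u_n(0)-u_n(s)\big)\,ds\Big]=D.
\end{equation}

Next, fix $t>0$ and put $k_n\rav\lfloor t/\lambda_n\rfloor$. Since $P_n[\varrho]U\leq U$,
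$$\int_0^\infty\varrho(s)\ell_n(k_n\lambda_n+s)\,ds=\Big(P_n^{k_n}\big(P_n[\varrho]U-J_n\big)\Big)(h_n)\leq\sup(U-J_n).$$
By the continuity of translations in $L_1$, the left-hand side tends to $L(t)$. Thus
\begin{equation}\label{Lt}
L(t)\leq D=L(0)\qquad\forall t\geq0.
\end{equation}

As $\varrho$ is impatient, $\trho>0$ a.e.\ on some $(0,\delta)$. By (\ref{two}), $\ell=0$ a.e.\ on this interval. Let
$$T\rav\sup\{t\,|\,\ell=0\textrm{ a.e. on }[0,t]\}\geq\delta,$$
and suppose that $T$ is finite. Then
$$L(T)-L(0)=\int_T^\infty\big(\varrho(s-T)-\varrho(s)\big)\ell(s)\,ds.$$
The integrand is nonnegative. For $s\in(T,T+\delta)$ we have $\varrho(s-T)>\varrho(\delta)\geq\varrho(s)$. By the definition of $T$, the function $\ell$ is positive on a subset of $(T,T+\delta)$ of positive measure. So $L(T)>L(0)$, contrary to (\ref{Lt}).

Hence $\ell=0$ a.e., and (\ref{L0}) gives $D=0$. \bo

\end{document}
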